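\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{A Deterministic $0.471$-Approximation for the\\ Maximum Traveling Salesman Problem with Submodular Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of choosing a tour in a complete undirected graph so as to maximize a monotone submodular function of its edges. Jawaid and Smith obtained the factor $\max\{\frac1{2+\kappa},\frac23(1-\kappa)\}$ for rewards of curvature $\kappa$, which is $\frac13$ for general rewards. We give two deterministic algorithms with factors $\frac37\kappa+\frac34(1-\kappa)-\epsilon$ and $\frac{57}{121}\kappa+\frac58(1-\kappa)-\epsilon$. Each runs in time $|V|^{O(1/\epsilon)}$. For small $\epsilon$, the second factor exceeds $0.471$ for every monotone submodular reward. That algorithm picks two matchings in succession, and values each by the reward that will remain after subtours are broken. For directed graphs we obtain the factor $\frac{1}{1.8+\kappa}$.
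\end{abstract}

\section{Introduction}

In the max-TSP, one looks for a Hamiltonian cycle of largest total weight in a complete graph with non-negative edge weights. Fisher, Nemhauser and Wolsey~\cite{FNW79} proved that deleting the lightest edge from each cycle of a maximum 2-matching leads to a $\frac23$ approximation. Serdyukov~\cite{Ser84} raised the factor to $\frac34$, and the best published factor known to us is $\frac45$, due to Dudycz, Marcinkowski, Paluch and Rybicki~\cite{DMPR17}.

Additive weights cannot express overlap between edges, as occurs when a patrolling sensor observes the same region from two parts of its route. For this reason Jawaid and Smith~\cite{JS12} posed the problem with a monotone submodular reward. For curvature $\kappa$, they showed that the greedy tour is a $\frac1{2+\kappa}$ approximation, and that a tour built from a 2-matching is a $\max\{\frac{2}{3(2+\kappa)},\frac23(1-\kappa)\}$ approximation. Coverage rewards often have $\kappa=1$, where the better of these factors is $\frac13$. We know of no published improvement on $\frac13$.

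Stronger tools than the greedy algorithm are available for submodular maximization over independence systems. For $k\ge2$, local search achieves $\frac1k-\epsilon$ over $k$ matroids~\cite{LSV10} and over $k$-exchange systems~\cite{FNSW11}, and better factors are known for large $k$~\cite{War12,FW26,ST26}. For undirected tours, one obtains $\frac12-\epsilon$ for the 2-matching and then loses a third of the reward in breaking its cycles, which again leaves $\frac13-\epsilon$. Directed tours are described by three matroids, so the factor there is also $\frac13-\epsilon$. Recently, Bosch-Calvo, Grandoni, Kobayashi and Noguchi~\cite{BGKN26} showed that local search is an approximation scheme for weighted triangle-free 2-matchings. Inserting their theorem into the standard analysis would give $\frac{3}{4(1+\kappa)}-\epsilon$ for undirected tours, or $\frac38-\epsilon$ in general. We have not seen this bound stated, but we include it in our comparison.

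\emph{Contributions:} Our main result (Theorem~\ref{thm:main}) is a deterministic algorithm with factor
\begin{equation}\label{eqn:rho}
\rho(\kappa)-\epsilon,\qquad
\rho(\kappa):=\max\Big\{\tfrac37\kappa+\tfrac34(1-\kappa),\ \tfrac{57}{121}\kappa+\tfrac58(1-\kappa)\Big\}\ge\tfrac{57}{121}>0.471 .
\end{equation}
Table~\ref{tab:compare} compares the bounds. The factor $\rho(\kappa)$ exceeds both factors of~\cite{JS12} for every $\kappa\in[0,1]$, and exceeds $\frac{3}{4(1+\kappa)}$ for every $\kappa>0$. It also exceeds $\frac45(1-\kappa)$, the factor obtained by running~\cite{DMPR17} on the rewards of single edges, whenever $\kappa>\frac7{67}\approx0.104$. Below that curvature we do not improve on $\frac45(1-\kappa)$. Our running time is polynomial for fixed $\epsilon$, but much larger than the $O(|V|^3)$ oracle calls of~\cite{JS12}. For directed graphs we prove the factor $\frac1{1.8+\kappa}\ge\frac5{14}$.

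\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l||c|c|c|c|c}
Curvature $\kappa$ & $0$ & $0.25$ & $0.5$ & $0.75$ & $1$\\ \hline\hline
Jawaid and Smith~\cite{JS12} & 0.666 & 0.500 & 0.400 & 0.363 & 0.333\\ \hline
$\frac45(1-\kappa)$, using~\cite{DMPR17} & 0.800 & 0.600 & 0.400 & 0.200 & 0\\ \hline
$\frac3{4(1+\kappa)}$, using~\cite{BGKN26} & 0.750 & 0.600 & 0.500 & 0.428 & 0.375\\ \hline
$\rho(\kappa)$, this paper & 0.750 & 0.669 & 0.589 & 0.509 & 0.471
\end{tabular}
\caption{Factors for undirected graphs, rounded down and with $\epsilon$ omitted.}
\label{tab:compare}
\end{table}

The improvement has two sources. First, breaking subtours may cost a quarter of the edges, so we optimize from the start the expected reward of a random three quarters of them. A discarded edge then no longer hides the value of the optimal edges that it overlaps. Second, a Hamiltonian path is the union of two matchings, so we choose two matchings one after the other. Each recovers $\frac3{11}$ of the reward that is still missing, and $1-(\frac8{11})^2=\frac{57}{121}$. Their union has no triangles, so a quarter of the edges is indeed all that has to go.

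Several ingredients are borrowed. The analysis of local search through incremental weights follows~\cite{LSV10,FNSW11,War12}. Filmus and Ward~\cite{FW14} guide a local search by the values of random subsets. Buchbinder and Feldman~\cite{BF24,BF25} make such values exactly computable by letting the elements share a constant number of coins, and our rounding step is a special case of their deterministic pipage rounding. Separating a linear part of the reward and giving it its own weight is due to Sviridenko, Vondr\'ak and Ward~\cite{SVW17}. Compounding the gains of successive stages is the classical greedy argument~\cite{NWF78}.

\emph{Organization:} Section~\ref{sec:prelim} collects background and proves a general bound for local search. Section~\ref{sec:problem} states the problem and the main theorem. Section~\ref{sec:single} shows how to break subtours and gives the first algorithm, and Section~\ref{sec:two} gives the second. Directed graphs are treated in Section~\ref{sec:directed}, and Section~\ref{sec:conc} lists open questions.

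\section{Preliminaries}\label{sec:prelim}

Throughout, $G=(V,E)$ is a complete graph on $n$ vertices. It is undirected except in Section~\ref{sec:directed}. We write $S+e$ and $S-e$ for adding and removing one element, $\sd$ for symmetric difference, and $[L]$ for $\{1,\dots,L\}$.

\subsection{Submodularity}

For a set function $h$, let $h(A\mid B):=h(A\cup B)-h(B)$. We call $h$ a \textbf{reward function} if $h(\emptyset)=0$ and $h$ is monotone and submodular, that is,
\[
h(e\mid A)\ge h(e\mid B)\ge0\qquad\text{for all }A\subseteq B\text{ and all elements }e.
\]
Reward functions are subadditive. If $h$ is a reward function then so is $h(\cdot\mid B)$, and so is any average of reward functions. Removing the elements of $D\subseteq S$ one at a time shows that
\begin{equation}\label{eqn:remove}
h(S\setminus D)\le h(S)-\sum_{e\in D}h(e\mid S-e),
\qquad\text{and hence}\qquad
\sum_{e\in S}h(e\mid S-e)\le h(S).
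\end{equation}
A reward function $w$ has \textbf{curvature} $\kappa\in[0,1]$ if $w(e\mid A)\ge(1-\kappa)w(e)$ whenever $e\notin A$. A function $c$ on elements is extended linearly by $c(S)=\sum_{e\in S}c(e)$. The following decomposition comes from~\cite{SVW17}.

\begin{lemma}\label{lem:split}
Let $w$ be a reward function on $E$ with curvature $\kappa$. Define the linear function $\ell$ by $\ell(e):=w(e\mid E-e)$, and let $g:=w-\ell$. Then $\ell\ge0$, $g$ is a reward function, and for all $S\subseteq E$ and $0\le a\le b$,
\[
a\,g(S)+b\,\ell(S)\ge\big(a\kappa+b(1-\kappa)\big)\,w(S).
\]
\end{lemma}
\begin{proof}
Monotonicity gives $\ell\ge0$. Subtracting a linear function preserves submodularity, and $g(e\mid A)=w(e\mid A)-w(e\mid E-e)\ge0$ for $e\notin A$. Moreover $\ell(S)\ge(1-\kappa)\sum_{e\in S}w(e)\ge(1-\kappa)w(S)$. Substitute this into $a\,g(S)+b\,\ell(S)=a\,w(S)+(b-a)\ell(S)$.
\end{proof}

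\subsection{Set Systems on Graphs}

An edge set is a \textbf{matching} if every vertex has degree at most one in it, and a \textbf{2-matching} if every degree is at most two. A \textbf{tour} is a Hamiltonian cycle. Since $G$ is complete, a 2-matching without cycles can be extended to a tour. We use two families: the matchings, denoted $\mathcal M$, and the 2-matchings without triangles, denoted $\mathcal T$. Only one property of them is needed.

\begin{definition}\label{def:improvable}
A family $\F$ of 2-matchings that contains all single edges is \textbf{locally improvable} if the following holds for all $\delta\in(0,1]$, $S,O\in\F$ and $c:E\to\real_{\ge0}$. If $c(S)<(1-\delta)c(O)$, then some $P\subseteq S\sd O$ with $|P|\le7/\delta$ satisfies $S\sd P\in\F$ and $c(P\cap O)>c(P\cap S)$.
\end{definition}

For matchings this property is well known.

\begin{lemma}\label{lem:matchings}
The family $\mathcal M$ is locally improvable.
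\end{lemma}
\begin{proof}
The components of $S\sd O$ are alternating paths and cycles. Since $c(S\setminus O)<(1-\delta)c(O\setminus S)$, some component $C$ has $c(C\cap S)<(1-\delta)c(C\cap O)$. Let $t=\lceil1/\delta\rceil$. If $|C\cap O|<t$, take $P=C$.

Otherwise, number the edges of $C\cap O$ consecutively and delete the lightest residue class modulo $t$. The remaining edges of $C\cap O$ still outweigh $C\cap S$, so one of the resulting paths $P$ has $c(P\cap O)>c(P\cap S)$. This path has at most $2(t-1)$ edges of $O$, so $|P|\le4t-3\le7/\delta$. It contains every edge of $S$ that touches $P\cap O$, so $S\sd P$ is a matching.
\end{proof}

\begin{theorem}[{Bosch-Calvo, Grandoni, Kobayashi and Noguchi, \cite[Theorem~3]{BGKN26}}]\label{thm:trianglefree}
The family $\mathcal T$ is locally improvable.
\end{theorem}

The statement in~\cite{BGKN26} is for rational weights. For real weights, apply it to a close rational approximation that rounds down on $O\setminus S$ and up on $S\setminus O$.

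\subsection{Labelled Sets}

Fix an accuracy $\delta\in(0,\frac14]$ and a probability $p\in(0,1]$, and let $L:=\lceil1/\delta\rceil$. For $X\subseteq E\times[L]$ and $J\subseteq[L]$, let
\[
X_J:=\{e:(e,j)\in X\text{ for some }j\in J\},\qquad \overline X:=X_{[L]}.
\]
We call $X$ a \textbf{labelling} of $\overline X$ if each edge occurs in it with at most one label. From now on $J$ is random, and contains each label independently with probability $p$. For a reward function $h$ on $E$, define
\[
\widehat h(X):=\Ex\,h(X_J).
\]
For each fixed $J$, the map $X\mapsto h(X_J)$ is a reward function on $E\times[L]$. Hence so is $\widehat h$. It can be evaluated exactly with $2^L$ calls to $h$.

Edges with the same label appear in $X_J$ together. The next lemma shows that this dependence costs little when new edges are added.

\begin{lemma}\label{lem:label}
For all $X\subseteq E\times[L]$ and $O\subseteq E$,
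\[
\frac1L\sum_{j=1}^L\widehat h\big(O\times\{j\}\mid X\big)\ge p\,h(O)-(p+\delta)\,\widehat h(X).
\]
\end{lemma}
\begin{proof}
The function $\phi(J):=h(X_J)$ is a reward function on $[L]$. Let $d_j:=\Ex[\phi(J+j)-\phi(J-j)]\ge0$. The difference in brackets is independent of whether $j\in J$, so~\eqref{eqn:remove} gives
\begin{equation}\label{eqn:dj}
\sum_{j=1}^Lp\,d_j=\Ex\sum_{j\in J}\phi(j\mid J-j)\le\widehat h(X).
\end{equation}
Also, $\Ex\,\phi(J+j)=\widehat h(X)+(1-p)d_j$. By monotonicity $h(O\mid X_J)\ge h(O)-\phi(J)$, and therefore
\[
\widehat h\big(O\times\{j\}\mid X\big)=\Ex\big[\mathbf 1_{j\in J}\,h(O\mid X_J)\big]
\ge p\,h(O)-p\,\Ex\,\phi(J+j)\ge p\,h(O)-p\,\widehat h(X)-p\,d_j .
\]
Average over $j$, and use~\eqref{eqn:dj} and $1/L\le\delta$.
\end{proof}

\subsection{Local Search}

Algorithm~\ref{alg:search} searches over labellings of the members of a locally improvable family $\F$. We compare its output with edge sets that are made up of $k$ members of $\F$. The values $k=1$ and $k=2$ will be used.

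\begin{algorithm}[ht]
\KwIn{A locally improvable family $\F$, an integer $k\ge1$, a reward function $h$, a linear function $\mu\ge0$.}
\KwOut{A labelling $X$ with $\overline X\in\F$.}
Define $\Phi(X):=\widehat h(X)+(1+\frac pk)\,\mu(\overline X)$\;
$X\leftarrow$ a single labelled edge that maximizes $\Phi$\;
\While{some labelling $X'$ has $\overline{X'}\in\F$, $|X\sd X'|\le7/\delta$ and $\Phi(X')>(1+\frac\delta n)\Phi(X)$}{
$X\leftarrow X'$\;}
\Return $X$\;
\caption{\textsc{Search}$(\F,k,h,\mu)$}
\label{alg:search}
\end{algorithm}

\begin{theorem}\label{thm:search}
For $n\ge1/\delta$, Algorithm~\ref{alg:search} uses $n^{O(1/\delta)}$ operations and calls to $h$. For every set $O$ that is a disjoint union of $k$ members of $\F$, its output satisfies
\[
\widehat h(X)+\mu(\overline X)\ge(1-3\delta)\Big(\frac{p}{k+p}\,h(O)+\frac1k\,\mu(O)\Big).
\]
\end{theorem}
\begin{proof}
A member of $\F$ has at most $n$ edges, so by subadditivity $\Phi$ never exceeds $n$ times its initial value. Thus there are $O(\delta^{-1}n\log n)$ iterations. Each examines $(n^2L)^{O(1/\delta)}$ labellings at $2^L$ calls apiece, which gives the running time.

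Let $X$ be the output, and put $S:=\overline X$, $\lambda:=(1+\frac pk)\mu$ and $\eta:=\delta\,\Phi(X)/n$. No move considered by the algorithm increases $\Phi(X)$ by more than $\eta$. We first show that for every $N\in\F$ and every label $j$,
\begin{equation}\label{eqn:local}
\Phi(X)\ge(1-2\delta)\Big(\widehat h\big(N\times\{j\}\mid X\big)+\lambda(N)\Big).
\end{equation}

List the elements of $X$ in any order, followed by those of $N\times\{j\}$ in any order. An element of both sets is listed twice. The \emph{increment} of an entry is its marginal value under $\widehat h$ with respect to all earlier entries. For $e\in S$, let $a(e)$ be $\lambda(e)$ plus the increment of its entry in the first part of the list. For $e\in N$, let $b(e)$ be $\lambda(e)$ plus the increment of its entry in the second part. These numbers are non-negative, and
\[
a(S)=\Phi(X),\qquad b(N)=\widehat h\big(N\times\{j\}\mid X\big)+\lambda(N).
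\]
Take $D\subseteq S$, and take $I\subseteq N$ disjoint from $S\setminus D$. Let $X'$ arise from $X$ by deleting the edges of $D$ and then adding $I\times\{j\}$. The elements of $X'$ form a sublist, and passing to a sublist does not decrease any increment. Hence
\begin{equation}\label{eqn:move}
\Phi(X')\ge\Phi(X)-a(D)+b(I).
\end{equation}

For $e\in S\cap N$, the choice $D=I=\{e\}$ changes at most one label. This move is considered by the algorithm, so
\begin{equation}\label{eqn:common}
b(e)\le a(e)+\eta\qquad\text{for all }e\in S\cap N.
\end{equation}
Next, define $c:=a$ on $S\setminus N$, $c:=\max\{b-\eta,0\}$ on $N\setminus S$, and $c:=0$ elsewhere. Suppose that $c(S)<(1-\delta)c(N)$, and let $P\subseteq S\sd N$ be given by Definition~\ref{def:improvable}. Some edge of $P\cap N$ has $c>0$, so
\[
b(P\cap N)\ge c(P\cap N)+\eta>a(P\cap S)+\eta .
\]
By~\eqref{eqn:move}, the move with $D=P\cap S$ and $I=P\cap N$ gains more than $\eta$, which is a contradiction. Consequently
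\[
a(S\setminus N)\ge(1-\delta)c(N)\ge(1-\delta)\,b(N\setminus S)-\eta\,|N\setminus S|.
\]
Adding~\eqref{eqn:common} over $S\cap N$ gives $(1-\delta)b(N)\le a(S)+n\eta=(1+\delta)\Phi(X)$. This proves~\eqref{eqn:local}.

Now sum~\eqref{eqn:local} over the $k$ parts of $O$. As $\widehat h(\cdot\mid X)$ is subadditive,
\[
k\,\Phi(X)\ge(1-2\delta)\Big(\widehat h\big(O\times\{j\}\mid X\big)+\lambda(O)\Big).
\]
Averaging over $j$ and applying Lemma~\ref{lem:label}, we obtain
\[
(k+p+\delta)\,\widehat h(X)+k\,\lambda(S)\ge(1-2\delta)\big(p\,h(O)+\lambda(O)\big).
\]
Since $k\lambda=(k+p)\mu$, the left side is at most $(1+\delta)(k+p)\big(\widehat h(X)+\mu(S)\big)$. Divide by $(1+\delta)(k+p)$ and use $\frac{1-2\delta}{1+\delta}\ge1-3\delta$.
\end{proof}

\section{Problem Formulation}\label{sec:problem}

The input is the complete graph $G$ and a value oracle for a reward function $w$ on $E$ with curvature $\kappa$. The goal is a tour $T$ that maximizes $w(T)$, and $\OPT$ denotes the maximum. Our algorithms do not need to know $\kappa$.

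\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1]$ there is a deterministic algorithm that uses $n^{O(1/\epsilon)}$ operations and oracle calls, and returns a tour $T$ with
\[
w(T)\ge(\rho(\kappa)-\epsilon)\,\OPT\ge\big(\tfrac{57}{121}-\epsilon\big)\OPT,
\]
where $\rho$ is defined in~\eqref{eqn:rho}.
\end{theorem}

The algorithm returns the better of the tours given by Theorems~\ref{thm:single} and~\ref{thm:two}. In both we take $\delta=\epsilon/4$, and we write $w=g+\ell$ as in Lemma~\ref{lem:split}. We assume $n\ge1/\delta\ge4$, since otherwise all tours can be enumerated within the time bound. By~\eqref{eqn:remove}, an optimal tour has an edge whose removal costs at most $\OPT/n$. So there is a Hamiltonian path $O$ with
\begin{equation}\label{eqn:path}
w(O)\ge(1-\delta)\,\OPT .
\end{equation}
We fix this path for the analysis. It belongs to $\mathcal T$, and it is a disjoint union of two members of $\mathcal M$.

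\begin{remark}\label{rem:hard}
Unless $\mathrm{P}=\mathrm{NP}$, no constant factor above $1-\frac1e$ is possible for general rewards. Consider an instance of maximum $k$-cover, where we may assume that $k$ is even by guessing one set of the optimum. Take $k/2$ vertex-disjoint stars, each with one edge for every set of the instance, and let the other edges of $G$ cover nothing. A tour contains at most $k$ star edges, and any $k$ sets can be represented in one tour. So the hardness result of Feige~\cite{Fei98} applies.
\end{remark}

\section{Tour from a Single 2-Matching}\label{sec:single}

We first show that a labelled 2-matching without short cycles can be turned into a tour at no loss in expected reward. Combining this with one run of the local search gives the first term of~\eqref{eqn:rho}.

\subsection{Breaking Subtours}

Let $q\ge3$ be an integer and $p=1-\frac1q$. Let $S$ be a 2-matching in which every cycle has at least $q$ edges. Let $F\subseteq S$ be a set of \emph{fixed} edges, none of which lies on a cycle of $S$, and let each edge of $S\setminus F$ carry one of $m$ labels. Select every label independently with probability $p$. We write $R(S,F)$ for the random set that consists of $F$ and the edges of $S\setminus F$ whose label is selected.

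\begin{algorithm}[ht]
\KwIn{A 2-matching $S$, fixed edges $F$, and labels on $S\setminus F$, as above.}
\KwOut{A tour.}
\While{$S$ contains a cycle}{
$Q\leftarrow$ any $q$ edges of that cycle\;
$e\leftarrow$ an edge of $Q$ that maximizes $\Ex\,w\big(R(S-e,\,F\cup(Q-e))\big)$\;
$S\leftarrow S-e$;\quad $F\leftarrow F\cup(Q-e)$\;}
\Return any tour that contains $S$\;
\caption{\textsc{MakeTour}$(S,F)$}
\label{alg:round}
\end{algorithm}

\begin{theorem}\label{thm:round}
Algorithm~\ref{alg:round} makes at most $n2^m$ oracle calls and returns a tour $T$ with $w(T)\ge\Ex\,w(R(S,F))$.
\end{theorem}
\begin{proof}
The cycles of $S$ are disjoint. So no fixed edge ever lies on a remaining cycle, and at most $n$ expectations are evaluated, at $2^m$ calls each. The returned tour contains every outcome of the final random set. It therefore suffices to show that an iteration does not decrease $\Ex\,w(R(S,F))$.

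First we give the edges of $Q$, one after another, private independent coins of probability $p$ in place of their labels. Consider this step for an edge $e$ with label $j$, and condition on all coins other than that of label $j$ and the new coin of $e$. Apart from $e$, the random set equals some set $Z$ if $j$ is not selected, and some set $Z'\supseteq Z$ if it is. The expected marginal reward of $e$ changes from
\[
p\,w(e\mid Z')\qquad\text{to}\qquad p\,\big(p\,w(e\mid Z')+(1-p)\,w(e\mid Z)\big).
\]
By submodularity this is not a decrease.

The random set now has the form $R'\cup(Q\setminus D)$. Here $R'=R(S,F)\setminus Q$, and $D$ is independent of $R'$ and contains each edge of $Q$ with probability $\frac1q$. Condition on $R'$ and put $U:=R'\cup Q$. By~\eqref{eqn:remove},
\[
\Ex_D\,w(U\setminus D)\le w(U)-\frac1q\sum_{e\in Q}w(e\mid U-e)=\frac1q\sum_{e\in Q}w(U-e).
\]
Observe that $U-e=R(S-e,F\cup(Q-e))$. Taking the expectation over $R'$ shows that $\Ex\,w(R(S,F))$ is at most the average of the $q$ values that the algorithm compares, and so at most the largest of them.
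\end{proof}

\subsection{Tour Using a Triangle-Free 2-Matching}

Set $q=4$ and $p=\frac34$. The algorithm has two steps.
\begin{enumerate}
\item Compute $X\leftarrow\textsc{Search}(\mathcal T,1,g,\frac34\ell)$.
\item Return $\textsc{MakeTour}(\overline X,\emptyset)$, using the labels of $X$.
\end{enumerate}

\begin{theorem}\label{thm:single}
This algorithm is a $\big(\frac37\kappa+\frac34(1-\kappa)-\epsilon\big)$-approximation and runs in time $n^{O(1/\epsilon)}$.
\end{theorem}
\begin{proof}
Every cycle of $\overline X$ has at least four edges. Theorem~\ref{thm:round}, followed by Theorems~\ref{thm:trianglefree} and~\ref{thm:search} with $k=1$, gives the running time and
\[
w(T)\ge\Ex\,w(X_J)=\widehat g(X)+\tfrac34\ell(\overline X)\ge(1-3\delta)\big(\tfrac37\,g(O)+\tfrac34\,\ell(O)\big).
\]
Now apply Lemma~\ref{lem:split} and~\eqref{eqn:path}, noting that $(1-3\delta)(1-\delta)\ge1-\epsilon$.
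\end{proof}

The coefficient of $g$ is smaller than that of $\ell$ because the chosen edges may overlap in value with $O$. In the next section we reduce this loss by choosing the edges in two stages.

\section{Tour from Two Matchings}\label{sec:two}

We keep $q=4$ and $p=\frac34$. The first matching is chosen on its own. The second is chosen for what it adds to a random sample of the first. An edge that belongs to both lies on no cycle and is always kept, so choosing it a second time raises its probability from $\frac34$ to $1$. This explains the weights $\mu$ below.

\begin{enumerate}
\item Compute $X\leftarrow\textsc{Search}(\mathcal M,2,g,\frac{11}{16}\ell)$, and let $A:=\overline X$.
\item Define
\[
h(S):=\Ex\,g(S\mid X_J),\qquad
\mu(e):=\begin{cases}\frac14\,\ell(e)&\text{if }e\in A,\\[2pt] \frac34\,\ell(e)&\text{if }e\notin A.\end{cases}
\]
\item Compute $Y\leftarrow\textsc{Search}(\mathcal M,2,h,\mu)$, and let $B:=\overline Y$.
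\item Give the edges of $A\setminus B$ their labels from $X$. Give the edges of $B\setminus A$ their labels from $Y$, increased by $L$. Return $\textsc{MakeTour}(A\cup B,\,A\cap B)$.
\end{enumerate}
The function $h$ is an average of reward functions, so Step~3 is valid. Write $v_1:=\widehat g(X)$ and $v_2:=\widehat h(Y)$.

\begin{lemma}\label{lem:value}
The tour $T$ returned in Step~4 satisfies $w(T)\ge v_1+v_2+\frac34\ell(A)+\mu(B)$.
\end{lemma}
\begin{proof}
The set $A\cup B$ is a 2-matching, and every edge of $A\cap B$ is a component of it. Each cycle alternates between $A\setminus B$ and $B\setminus A$, so it has at least four edges. Thus Theorem~\ref{thm:round} applies with $m=2L$. Its random set is distributed as
\[
R=(A\cap B)\cup X_J\cup Y_{J'},
\]
where $J'$ is an independent copy of $J$. By monotonicity,
\[
\Ex\,g(R)\ge\Ex\,g(X_J)+\Ex\,g(Y_{J'}\mid X_J)=v_1+v_2 .
\]
For the linear part, $\Ex\,\ell(R)=\ell(A\cap B)+\frac34\ell(A\sd B)=\frac34\ell(A)+\mu(B)$.
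\end{proof}

\begin{theorem}\label{thm:two}
The algorithm of this section is a $\big(\frac{57}{121}\kappa+\frac58(1-\kappa)-\epsilon\big)$-approximation and runs in time $n^{O(1/\epsilon)}$.
\end{theorem}
\begin{proof}
A call to $h$ takes $O(2^L)$ calls to $w$, so the running time follows from Theorems~\ref{thm:search} and~\ref{thm:round}.

Let $\gamma:=1-3\delta$. The path $O$ is a disjoint union of two matchings. By Lemma~\ref{lem:matchings}, Theorem~\ref{thm:search} applies to both searches with $k=2$ and $\frac p{k+p}=\frac3{11}$. For Step~1 it gives
\[
v_1+\tfrac{11}{16}\,\ell(A)\ge\gamma\big(\tfrac3{11}\,g(O)+\tfrac{11}{32}\,\ell(O)\big).
\]
Multiplying by $\frac8{11}$,
\begin{equation}\label{eqn:first}
\tfrac8{11}\,v_1+\tfrac12\,\ell(A)\ge\gamma\big(\tfrac{24}{121}\,g(O)+\tfrac14\,\ell(O)\big).
\end{equation}

For Step~3 it gives $v_2+\mu(B)\ge\gamma\big(\frac3{11}h(O)+\frac12\mu(O)\big)$. By the definitions of $h$ and $\mu$,
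\[
h(O)=\Ex\,g(O\cup X_J)-v_1\ge g(O)-v_1,\qquad
\mu(O)\ge\tfrac34\,\ell(O)-\tfrac12\,\ell(A).
\]
Since $0<\gamma\le1$, and $v_1$ and $\ell(A)$ are non-negative, it follows that
\begin{equation}\label{eqn:second}
v_2+\mu(B)+\tfrac3{11}\,v_1+\tfrac14\,\ell(A)\ge\gamma\big(\tfrac3{11}\,g(O)+\tfrac38\,\ell(O)\big).
\end{equation}

The left sides of~\eqref{eqn:first} and~\eqref{eqn:second} add up to the bound in Lemma~\ref{lem:value}. Hence
\[
w(T)\ge\gamma\big(\tfrac{57}{121}\,g(O)+\tfrac58\,\ell(O)\big).
\]
Lemma~\ref{lem:split} and~\eqref{eqn:path} complete the proof, as $\gamma(1-\delta)\ge1-\epsilon$.
\end{proof}

Theorems~\ref{thm:single} and~\ref{thm:two} together prove Theorem~\ref{thm:main}.

\begin{remark}
The bound of Theorem~\ref{thm:two} is the larger of the two once $\kappa$ exceeds about $0.746$. Its proof does not use Theorem~\ref{thm:trianglefree}, so the factor $\frac{57}{121}-\epsilon$ rests only on arguments given in this paper.
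\end{remark}

\begin{remark}\label{rem:girth}
Run Steps 1--3 with $g=w$, $\ell=0$ and a general $p$, and put $r:=\frac p{2+p}$. The same argument gives $v_1\ge\gamma r\,w(O)$ and $v_2+rv_1\ge\gamma r\,w(O)$, so
\[
v_1+v_2\ge\gamma\,r(2-r)\,w(O).
\]
With $p=1$, the 2-matching $A\cup B$ has reward at least $(\frac59-\epsilon)\OPT$.

Suppose instead that the edges with $w(e)>0$ form a graph without 4-cycles. The other edges can be dropped from $A$ and $B$ at no loss, after which every cycle has at least six edges. Taking $q=6$ and $p=\frac56$ then gives a tour with factor $\frac{145}{289}-\epsilon$, where $\frac{145}{289}>\frac12$.
\end{remark}

\section{Extension to Directed Graphs}\label{sec:directed}

Now let $G$ be a complete directed graph. Here the greedy tour has factor $\frac1{3+\kappa}$~\cite{JS12}. The method of Section~\ref{sec:two} does not carry over, because both matchings may enter the same vertex. We pass $\frac13$ instead by combining three known ingredients: the 3-exchange structure of directed paths~\cite{FNSW11}, Ward's squared incremental weights~\cite{War12}, and the following bound on local optima.

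\begin{theorem}[{Thiery and Ward, \cite[Theorem~1.1]{TW23}, case $k=3$}]\label{thm:TW}
Consider a graph with no induced $K_{1,4}$ and with positive vertex weights $c$. Let $A$ be an independent set. Suppose that every independent set $I$ of at most $39$ vertices outside $A$ satisfies
\[
\sum_{v\in I}c(v)^2\le\sum_{v\in\Gamma(I)}c(v)^2,
\]
where $\Gamma(I)$ is the set of neighbours of $I$ in $A$. Then every independent set has weight at most $1.786\,c(A)$.
\end{theorem}

Set $\delta=10^{-3}$ and $\eta:=\frac\delta n\max_ew(e)$, so that $n\eta\le\delta\,\OPT$. We may assume that $\eta>0$ and $n\ge1/\delta$. A \emph{path system} is the arc set of a collection of vertex-disjoint directed paths. The algorithm maintains a path system $S$ as an ordered list. An arc $e\in S$ has weight
\[
c(e):=\lfloor w(e\mid S_{<e})/\eta\rfloor,
\]
where $S_{<e}$ is the set of arcs listed before $e$.
\begin{enumerate}
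\item Start with the empty list.
\item As long as it is possible, delete at most $117$ arcs and append at most $39$ arcs so that the list remains a path system and $\sum_{e\in S}c(e)^2$, computed for the new list, increases.
\item Extend $S$ to a tour.
\end{enumerate}

\begin{theorem}\label{thm:directed}
On directed graphs, this algorithm is a $\frac1{1.8+\kappa}$-approximation and runs in polynomial time.
\end{theorem}
\begin{proof}
The sum of squares is an integer between $0$ and $n^3/\delta^2$, and each iteration examines polynomially many lists. This bounds the running time.

Let $S$ be the final list, and let $O$ be a directed Hamiltonian path that satisfies~\eqref{eqn:path}. Enumerate $O\setminus S$ as $o_1,o_2,\dots$, and set
\[
c(o_i):=\big\lfloor w\big(o_i\mid S\cup\{o_1,\dots,o_{i-1}\}\big)/\eta\big\rfloor .
\]
Form a bipartite graph with sides $O\setminus S$ and $S\setminus O$. Join $(u,v)\in O\setminus S$ to each of the following arcs that exists:
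\begin{itemize}
\item the arc of $S$ that leaves $u$;
\item the arc of $S$ that enters $v$;
\item the first arc outside $O$ that is met when following $S$ from $v$.
\end{itemize}
All three lie in $S\setminus O$. An arc $(x,y)\in S\setminus O$ has at most one neighbour of each kind. This is immediate for the first two kinds. For the third, no arc of $S\cap O$ enters $v$. So $v$ is the vertex at which the maximal backward walk from $x$ along $S\cap O$ ends, and $v$ determines $(u,v)$. Thus the bipartite graph has maximum degree at most three, and in particular no induced $K_{1,4}$.

For every $I\subseteq O\setminus S$, the set $(S\setminus\Gamma(I))\cup I$ is a path system. Indeed, removing the neighbours of the first two kinds keeps all in-degrees and out-degrees at most one. Since $S$ and $O$ are acyclic, a cycle would contain both an arc of $I$ and an arc of $S\setminus O$. Some arc of $I$ on the cycle would then be followed, after zero or more arcs of $S\cap O$, by an arc of $S\setminus O$. But that arc is a neighbour of the third kind and has been removed.

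If $|I|\le39$, then deleting $\Gamma(I)$ and appending $I$ in the order of the enumeration is a move considered in Step~2. By submodularity, every retained or appended arc $e$ has weight at least $c(e)$ after this move. As the move does not increase the sum of squares, we have $\sum_{e\in I}c(e)^2\le\sum_{e\in\Gamma(I)}c(e)^2$. After discarding the vertices of weight zero, Theorem~\ref{thm:TW} yields $c(O\setminus S)\le1.786\,c(S\setminus O)$.

Let $z:=\sum_{e\in S\setminus O}w(e\mid S_{<e})$, so that $\eta\,c(S\setminus O)\le z\le w(S)$. Then
\[
w(O\cup S)\le w(S)+\eta\,c(O\setminus S)+n\eta\le w(S)+1.786\,z+\delta\,\OPT .
\]
On the other hand, the definition of curvature gives
\[
w(O\cup S)\ge w(O)+(1-\kappa)\sum_{e\in S\setminus O}w(e)\ge(1-\delta)\OPT+(1-\kappa)z .
\]
Together these give $(1-2\delta)\OPT\le w(S)+(0.786+\kappa)z\le(1.786+\kappa)\,w(S)$. Finally,
\[
\frac{1.786+\kappa}{1.8+\kappa}\le0.995\le1-2\delta,
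\]
so $w(S)\ge\OPT/(1.8+\kappa)$. Extending $S$ to a tour does not decrease the reward.
\end{proof}

\begin{remark}
As in the undirected case, the linear relaxation is preferable at small curvature. For instance, the max-ATSP algorithm of~\cite{KLSS05} gives the factor $\frac23(1-\kappa)$.
\end{remark}

\section{Conclusions and Future Directions}\label{sec:conc}

For arbitrary monotone submodular rewards, we raised the approximation factor of the max-TSP from $\frac13$ to $\frac{57}{121}-\epsilon$ on undirected graphs, and from $\frac13-\epsilon$ to $\frac5{14}$ on directed graphs. The algorithms are deterministic, and their guarantees improve as the curvature decreases.

A gap to the upper bound $1-\frac1e$ remains. A first target is the factor $\frac12$ for undirected graphs, and Remark~\ref{rem:girth} shows that only 4-cycles keep our method below it. It would also be useful to have a single bound that equals $\frac45$ at $\kappa=0$ and exceeds $\frac45(1-\kappa)$ for all $\kappa>0$, and to reduce the running time. For directed graphs, we do not know whether the recent $(\frac32+\epsilon)$-approximation for weighted 3-set packing~\cite{WYY26} can take the place of Theorem~\ref{thm:TW}.

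\end{document}
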